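\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of Convergence for Simulated Annealing\\ with the Generalised Langevin Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chak, Kantas and Pavliotis proved that the generalised Langevin equation, cooled logarithmically, converges to the global minima of a nonconvex function at a polynomial rate. We give a short proof of their theorem. An explicit control shows that, at a fixed temperature, the ordinary relative entropy contracts over one unit of time, and Girsanov's theorem reduces the annealing problem to a sequence of such steps. No distorted entropy, Lyapunov function or regularity theory for the Fokker--Planck equation is needed. The argument holds under weaker assumptions and doubles one of the two exponents in the rate.
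\end{abstract}

\section{Introduction}

Simulated annealing searches for the global minimum of a function $U:\R^n\to\R$ by running a Markov process whose equilibrium is proportional to $e^{-U/T}$ while the temperature $T=T_t$ is slowly lowered. For the overdamped Langevin dynamics
\[
dX_t=-\nabla U(X_t)\,dt+\sqrt{2T_t}\,dW_t,
\]
the schedule $T_t=E/\ln t$ succeeds once $E$ exceeds the critical depth of $U$ \cite{HKS,Miclo}. In Miclo's proof \cite{Miclo}, a log-Sobolev inequality shows that the dynamics dissipates relative entropy faster than the change of temperature creates it.

Chak, Kantas and Pavliotis \cite{CKP} proposed to use instead the generalised Langevin equation in its Markovian form,
\begin{subequations}\label{gl}
\begin{align}
dX_t&=Y_t\,dt,\\
dY_t&=-\nabla U(X_t)\,dt+\lambda^\top Z_t\,dt,\\
dZ_t&=-\lambda Y_t\,dt-T_t^{-1}AZ_t\,dt+\Sigma\,dW_t.
\end{align}
\end{subequations}
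The variables are $X_t,Y_t\in\R^n$ and $Z_t\in\R^m$. The matrix $\lambda\in\R^{m\times n}$ has rank $n$, the matrix $\Sigma\in\R^{m\times m}$ is invertible, and $A=\frac12\Sigma\Sigma^\top$. The Wiener process $W$ is independent of the initial condition.

Since the noise acts only on $Z_t$, the instantaneous dissipation of entropy controls only derivatives in $z$, and Miclo's argument does not apply as it stands. The usual remedy, due to Villani \cite{Villani}, is to add a twisted Fisher information to the entropy. Monmarch\'e \cite{Mon18} used this distorted entropy for annealing with the underdamped Langevin equation; see also \cite{HTW}, and \cite{JM} for a localisation argument that covers more general potentials without a rate. For \eqref{gl}, the proof in \cite{CKP} constructs a distorted entropy by commutator estimates and bounds moments with a Lyapunov function. It then justifies the differentiation in time by a truncation, an elliptic perturbation of the dynamics and a weak compactness argument. Recently Wang and Zhu \cite{WZ} treated a variant with fixed friction and vanishing noise. They too use a distorted entropy, along with moment bounds and an approximation of the initial density.

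We look at the entropy lost over a whole unit of time, and never differentiate it. Let $P$ be the time-one transition operator at a fixed temperature and $\mu$ its invariant law. The core of the proof is the pair of inequalities
\begin{equation}\label{idea}
\Ent_\mu(Pf)\ \le\ C_1\int\frac{|\nabla Pf|^2}{Pf}\,d\mu\ \le\ C_1C_2\,\big(\Ent_\mu(f)-\Ent_\mu(Pf)\big).
\end{equation}
The first is the log-Sobolev inequality for $\mu$. The second is the integral of a reverse log-Sobolev inequality for $P$, which holds because the noise can steer the linearised dynamics to zero. Together they say that $P$ contracts the entropy. To follow a varying temperature we freeze it on unit intervals. As $T_t$ appears only in the drift of the noisy variable, Girsanov's theorem gives the cost of doing so.

Several ingredients come from earlier work. Guillin and Wang \cite[Corollary 3.2]{GW} derived a reverse log-Sobolev inequality for the underdamped equation from a Bismut formula, and Lemma~\ref{reverse} follows their method; see \cite{WZh} for Bismut formulae obtained from more general control problems. A discrete-time recursion for annealing, based on a distorted entropy, appears in \cite[Section 5.3]{MonHMC}. The mean energy is controlled through an entropy, rather than a Lyapunov function, in \cite{FT,JM}. Freezing a drift and estimating the error by Girsanov's theorem is standard for Langevin algorithms \cite{Dal}. What is added here is the control \eqref{control}, which needs only two derivatives of $U$, and the use of \eqref{idea} in place of a distorted entropy.

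\subsection{Contributions and organisation of the paper}

\begin{itemize}
\item Theorem~\ref{convergence} contains the main theorem of \cite{CKP}, both the convergence for general schedules and the rate for $T_t=E/\ln t$. Its proof quotes only textbook results.
\item Up to an arbitrarily small loss, the exponent $\min\big(\frac12(1-\hat E/E),\,\delta/E\big)$ of \cite{CKP} improves to $\min\big(1-\hat E/E,\,\delta/E\big)$.
\item The potential need only be $C^2$, with no condition on its critical points. The initial density need not be smooth or have finite Fisher information.
\end{itemize}
Section~\ref{main} states the assumptions and deduces the theorem from three propositions. These are proved in Section~\ref{proofs}. Section~\ref{conclusion} comments on the scope of the method.

\section{Main Result}\label{main}

Write $\zeta=(x,y,z)\in\R^{2n+m}$, and let $m_t$ be the law of $\zeta_t=(X_t,Y_t,Z_t)$. Set $\beta_t=T_t^{-1}$ and, for $\beta>0$,
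\[
H(\zeta)=U(x)-\min U+\frac{|y|^2+|z|^2}{2},\qquad
\psi(\beta)=\ln\int e^{-\beta H}d\zeta,\qquad
\mu_\beta=e^{-\beta H-\psi(\beta)}d\zeta.
\]
Measures and their Lebesgue densities share a symbol, and $\mu(f)=\int f\,d\mu$. For a probability measure $\mu$ and $f\ge0$, let $\Ent_\mu(f)=\mu(f\ln f)-\mu(f)\ln\mu(f)$. The relative entropy is $\KL(\nu|\mu)=\Ent_\mu(d\nu/d\mu)$, and is infinite if the density does not exist. The bounded $C^1$ functions with bounded gradient form the space $C^1_b$.

\begin{assumption}\label{aU}
$U\in C^2(\R^n)$ has a bounded Hessian, and $\nabla U(x)\cdot x\ge r_1|x|^2-U_g$ for some $r_1,U_g>0$.
\end{assumption}

It follows that, for some $c,C>0$,
\begin{equation}\label{quad}
c|\zeta|^2-C\le H(\zeta)\le C(1+|\zeta|^2),\qquad |\nabla H(\zeta)|^2\ge c|\zeta|^2-C.
\end{equation}
Fix a global minimiser $x_*$ of $U$. The \emph{critical depth} is
\[
E_*=\sup_{x\in\R^n}\ \inf_{p}\ \max_{s\in[0,1]}\big(U(p(s))-U(x)\big),
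\]
where $p$ ranges over the continuous paths from $x$ to $x_*$. It is finite because $U$ increases along rays outside a ball.

\begin{assumption}\label{a0}
$T_t\to0$ as $t\to\infty$.
\end{assumption}

The admissible speed of cooling is set by the following classical estimate \cite{HKS,Miclo}, which does not involve the dynamics.

\begin{prop}\label{logsob}
Let Assumption~\ref{aU} hold and let $\hat E\ge E_*$. For all $\alpha,b>0$ there is $C>0$ such that
\begin{equation}\label{LS}
\Ent_{\mu_\beta}(f^2)\le Ce^{(\hat E+\alpha)\beta}\,\mu_\beta(|\nabla f|^2)\qquad\text{for all }\beta\ge b,\ f\in C_b^1.
\end{equation}
\end{prop}

From now on $\hat E\ge0$ is any constant for which the conclusion of Proposition~\ref{logsob} holds.

\begin{assumption}\label{aT}
$T:[0,\infty)\to(0,\infty)$ is $C^1$ and bounded. There are $E>\hat E$ and $\widetilde T>0$ such that $T_t\ge E/\ln t$ and $|T_t'|\le\widetilde T/t$ for all large $t$.
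\end{assumption}

\begin{assumption}\label{am}
$m_0$ has a bounded density and a finite second moment.
\end{assumption}

\begin{remark}
These assumptions follow from Assumptions 1--4 of \cite{CKP}, where the positivity of $r_1$ is implicit. There too $\hat E$ is the exponent in the log-Sobolev inequality. It is taken to be the critical depth when $U$ is a nondegenerate Morse function, and $U_M-U_m$ when $U_m\le U(x)-\sum_i\bar a_i^2x_i^2\le U_M$. In the latter case the broken line from $x$ through $0$ to $x_*$ shows that $E_*\le U_M-U_m$. Proposition~\ref{logsob} therefore covers both choices.
\end{remark}

Let $P_\beta$ be the time-one transition kernel of \eqref{gl} at the constant temperature $1/\beta$. The next proposition makes \eqref{idea} precise.

\begin{prop}\label{contraction}
Let Assumption~\ref{aU} hold. For all $\alpha,b>0$ there is $c\in(0,1)$ such that, for every $\beta\ge b$ and every probability measure $\nu$,
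\[
\KL(\nu P_\beta|\mu_\beta)\le\big(1-ce^{-(\hat E+\alpha)\beta}\big)\KL(\nu|\mu_\beta).
\]
\end{prop}

Iterating it along a piecewise constant schedule produces a law $\bar m_t$ that is close to both $m_t$ and $\mu_{\beta_t}$.

\begin{prop}\label{dissipation}
Let Assumptions~\ref{aU}, \ref{aT} and \ref{am} hold and let $0<\alpha<1-\hat E/E$. There is $C>0$ such that, for each large $t$, some probability measure $\bar m_t$ satisfies
\[
\KL(m_t|\bar m_t)\le C\,\frac{(\ln t)^4}{t},\qquad
\KL(\bar m_t|\mu_{\beta_t})\le C\,t^{-(1-\hat E/E-\alpha)}.
\]
\end{prop}

\begin{theorem}\label{convergence}
Let Assumptions~\ref{aU}, \ref{aT} and \ref{am} hold. For all $\delta,\alpha>0$ there is $C>0$ such that, for $t\ge1$,
\begin{equation}\label{bound}
\PP\big(U(X_t)>\min U+\delta\big)\le C\Big(t^{-(1-\hat E/E-\alpha)}+e^{-(\delta-\alpha)/T_t}\Big).
\end{equation}
In particular, $\PP(U(X_t)\le\min U+\delta)\to1$ under Assumption~\ref{a0}. If $T_t=E/\ln t$ for large $t$, then
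\begin{equation}\label{rate}
\PP\big(U(X_t)>\min U+\delta\big)\le Ct^{-r},\qquad
r=\min\Big(1-\frac{\hat E}{E}-\alpha,\ \frac{\delta-\alpha}{E}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\alpha$ is small and, by enlarging $C$, that $t$ is large. Recall the entropy inequality, a consequence of Jensen's inequality: for probability measures $\nu,\mu$ and a function $g$ that is nonnegative or $\nu$-integrable,
\begin{equation}\label{DV}
\nu(g)\le\KL(\nu|\mu)+\ln\mu(e^g).
\end{equation}
For $g=\mathbf 1_S$ it gives $\nu(S)\le\KL(\nu|\mu)+2\mu(S)$. Apply this twice to the set $S=\{H>\delta\}$, which contains $\{U>\min U+\delta\}$:
\[
m_t(S)\le\KL(m_t|\bar m_t)+2\KL(\bar m_t|\mu_{\beta_t})+4\mu_{\beta_t}(S).
\]
Proposition~\ref{dissipation} bounds the first two terms. For the third, if $\beta\ge b:=\inf_t\beta_t>0$ then
\[
\mu_\beta(S)\le\frac{e^{-(\beta-b)\delta}\int e^{-bH}d\zeta}{e^{-\alpha\beta}\operatorname{Leb}\{H<\alpha\}}=Ce^{-(\delta-\alpha)\beta}.
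\]
This proves \eqref{bound}, and the other two statements follow.
\end{proof}

\begin{remark}
The exponent in \cite[Theorem 5]{CKP} is $\min\big(\frac12(1-\hat E/E)-\alpha,\,(\delta-\alpha)/E\big)$, which is at most $r$. The rate there is printed for the complementary event, but its proof concerns the event in \eqref{rate}.
\end{remark}

\section{Proofs}\label{proofs}

\subsection{Notation and preliminaries}

Assumption~\ref{aU} holds throughout, and $b>0$ is fixed; when a schedule is given, $b=\inf_t\beta_t$. The constants $c,C>0$ may change from line to line. They depend only on $\alpha$, $b$ and the data in \eqref{gl} and the assumptions, and never on $t$ or $\beta$.

Consider \eqref{gl} on $[0,t]$ with $T_s^{-1}$ replaced by a bounded, piecewise continuous function $\theta_s\ge0$, and let $\QQ^\theta$ be the law of the path. The noise is additive and the drift is $C^1$ in space with bounded derivative. For each fixed path of $W$, the equation can therefore be solved as an ordinary differential equation. The solution is $C^1$ in the initial point and in parameters, and grows at most linearly in $|\zeta_0|+\sup_{s\le t}|W_s|$. We use three standard formulae.

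\emph{Liouville's formula.} For fixed $W$, the map $\zeta_0\mapsto\zeta_t$ is a diffeomorphism with
\begin{equation}\label{liouville}
\det\frac{\partial\zeta_t}{\partial\zeta_0}=\exp\Big(-\Tr A\int_0^t\theta_s\,ds\Big).
\end{equation}

\emph{It\^o's formula.} The terms of the drift that do not contain $\theta$ conserve $H$, so
\begin{equation}\label{ito}
dH(\zeta_s)=(\Tr A-\theta_sZ_s\cdot AZ_s)\,ds+Z_s\cdot\Sigma\,dW_s.
\end{equation}

\emph{Girsanov's formula.} For two functions $\theta,\bar\theta$ and a common initial law,
\begin{equation}\label{girsanov}
\frac{d\QQ^{\bar\theta}}{d\QQ^\theta}=\exp\Big(\frac12\int_0^t(\theta_s-\bar\theta_s)\,Z_s\cdot\Sigma\,dW_s-\frac14\int_0^t(\theta_s-\bar\theta_s)^2\,Z_s\cdot AZ_s\,ds\Big),
\end{equation}
where $W$ is the driving noise under $\QQ^\theta$. Given $\zeta_0$, the integrand of the stochastic integral grows at most linearly in the running maximum of $|W|$, so the exponential is a true martingale \cite[Corollary 3.5.16]{KS}.

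\subsection{Auxiliary results}

The first lemma is the familiar fact that the dynamics is reversible up to a flip of the velocity. Let $R(x,y,z)=(x,-y,z)$.

\begin{lemma}\label{balance}
If $\nu=h\mu_\beta$, then $\nu P_\beta$ has density $\big(P_\beta(h\circ R)\big)\circ R$ with respect to $\mu_\beta$. In particular $\mu_\beta P_\beta=\mu_\beta$.
\end{lemma}

\begin{proof}
Let $\QQ$ be the $\sigma$-finite law on $[0,1]$ of the dynamics with $\theta=0$, started from Lebesgue measure. The reversed path $(R\zeta_{1-s})_{s\in[0,1]}$ solves the same equation, driven by $W_{1-s}-W_1$. By \eqref{liouville}, its starting point is Lebesgue distributed for each fixed $W$. Hence $\QQ$ is invariant under this reversal. By \eqref{girsanov} and \eqref{ito}, the dynamics with $\theta=\beta$ started from $\mu_\beta$ has a density with respect to $\QQ$ proportional to
\[
\exp\Big(-\frac\beta2\big(H(\zeta_0)+H(\zeta_1)\big)-\frac{\beta^2}{4}\int_0^1Z_s\cdot AZ_s\,ds\Big),
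\]
which is also invariant. For this dynamics, then, $(\zeta_0,\zeta_1)$ and $(R\zeta_1,R\zeta_0)$ have the same law. Thus $\mu_\beta(h\,P_\beta g)=\mu_\beta\big((g\circ R)\,P_\beta(h\circ R)\big)$ for all measurable $g\ge0$. The claim follows since $R$ preserves $\mu_\beta$.
\end{proof}

For the annealed process itself, crude bounds suffice.

\begin{lemma}\label{crude}
Under Assumptions~\ref{aT} and \ref{am}, for $t\ge2$,
\[
\EE\int_0^tZ_s\cdot AZ_s\,ds\le Ct,\qquad \KL(m_t|\mu_{\beta_t})\le Ct\ln t.
\]
\end{lemma}

\begin{proof}
Taking expectations in \eqref{ito} gives
\[
m_t(H)+\EE\int_0^t\beta_s\,Z_s\cdot AZ_s\,ds=m_0(H)+t\Tr A.
\]
This yields the first bound and $m_t(H)\le Ct$. Next, $\beta_s\le C\ln t$ for $s\le t$. Conditioning on $W$ and using \eqref{liouville}, we see that $m_t$ has a density bounded by $\|m_0\|_\infty e^{Ct\ln t}$. Therefore
\[
\KL(m_t|\mu_{\beta_t})\le\ln\|m_t\|_\infty+\beta_t\,m_t(H)+\psi(b)\le Ct\ln t.\qedhere
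\]
\end{proof}

The effect of a change of temperature is controlled by the entropy alone.

\begin{lemma}\label{change}
If $\beta,\tilde\beta\ge b$ and $\KL(\nu|\mu_\beta)<\infty$, then
\[
\KL(\nu|\mu_{\tilde\beta})\le\KL(\nu|\mu_\beta)+C|\tilde\beta-\beta|\big(1+\KL(\nu|\mu_\beta)\big).
\]
\end{lemma}

\begin{proof}
The function $\psi$ is finite, convex and decreasing on $(0,\infty)$, hence Lipschitz on $[b/2,\infty)$. By \eqref{DV},
\[
\tfrac b2\,\nu(H)\le\KL(\nu|\mu_\beta)+\psi(\beta-\tfrac b2)-\psi(\beta)\le\KL(\nu|\mu_\beta)+C.
\]
Now use $\KL(\nu|\mu_{\tilde\beta})=\KL(\nu|\mu_\beta)+(\tilde\beta-\beta)\nu(H)+\psi(\tilde\beta)-\psi(\beta)$.
\end{proof}

\subsection{Contraction of Entropy}

In this subsection $\beta\ge b$ is constant and $P=P_\beta$. Let $\mathcal C=\{f\in C_b^1:\inf f>0\}$. The derivative of $\zeta_0\mapsto\zeta_1$ has a deterministic bound, so $P$ maps $\mathcal C$ into itself. The following reverse log-Sobolev inequality is the only place where the degeneracy of the noise has to be overcome.

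\begin{lemma}\label{reverse}
There is $\kappa>0$, independent of $\beta\ge b$, such that for all $f\in\mathcal C$,
\[
\frac{|\nabla Pf|^2}{Pf}\le2\kappa^2\beta^2\big(P(f\ln f)-Pf\ln Pf\big).
\]
\end{lemma}

\begin{proof}
Fix a starting point $\zeta_0=\zeta$ and a direction $v=(v_1,v_2,v_3)\in\R^{2n+m}$. Given a bounded, continuous, adapted process $u$ in $\R^m$, let $\zeta^\epsilon$ be the solution started at $\zeta+\epsilon v$ and driven by $W+\epsilon\int_0^\cdot u_s\,ds$. The pathwise derivative $\xi=\partial_\epsilon\zeta^\epsilon|_{\epsilon=0}$ is the unique solution of
\begin{equation}\label{linear}
\xi_1'=\xi_2,\qquad
\xi_2'=-M\xi_1+\lambda^\top\xi_3,\qquad
\xi_3'=-\lambda\xi_2-\beta A\xi_3+\Sigma u,\qquad \xi(0)=v,
\end{equation}
where $M_s=D^2U(X_s)$ is bounded, continuous and adapted.

We first choose $u$ so that $\xi(1)=0$. Let $q$ solve
\[
q''=-Mq+\lambda^\top v_3,\qquad q(0)=v_1,\quad q'(0)=v_2.
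\]
Then $q$ is adapted, and $|q|+|q'|+|q''|\le C|v|$ on $[0,1]$ by Gr\"onwall's lemma. Fix a smooth function $\varphi:[0,1]\to\R$ that equals $1$ near $0$ and $0$ near $1$, and set
\begin{equation}\label{control}
\xi_1=\varphi q,\qquad \xi_2=(\varphi q)',\qquad
\xi_3=\varphi v_3+\lambda(\lambda^\top\lambda)^{-1}(2\varphi'q'+\varphi''q).
\end{equation}
Clearly $\xi(0)=v$ and $\xi(1)=0$. The first equation of \eqref{linear} holds by definition, and the second because
\[
\xi_2'=\varphi q''+2\varphi'q'+\varphi''q=-M\xi_1+\lambda^\top\xi_3.
\]
The third holds if we take $u=\Sigma^{-1}(\xi_3'+\lambda\xi_2+\beta A\xi_3)$. This process is continuous and adapted, and $|u|\le\kappa\beta|v|$ for a deterministic $\kappa$ independent of $\zeta$, $v$ and $\beta\ge b$.

Let $N=-\int_0^1u_s\cdot dW_s$. The bound on $u$ gives $N$ all exponential moments, with $\ln\EE e^N\le\frac12\kappa^2\beta^2|v|^2$. By Girsanov's theorem,
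\[
Pf(\zeta+\epsilon v)=\EE\Big[f(\zeta_1^\epsilon)\exp\Big(\epsilon N-\frac{\epsilon^2}{2}\int_0^1|u_s|^2ds\Big)\Big].
\]
The quotient $|\zeta_1^\epsilon-\zeta_1|/|\epsilon|$ has a deterministic bound by Gr\"onwall's lemma, so we may differentiate under the expectation at $\epsilon=0$. Since $\xi(1)=0$, the result is the Bismut formula
\[
v\cdot\nabla Pf(\zeta)=\EE[f(\zeta_1)N].
\]
Now apply \eqref{DV} with $\mu=\PP$, $\nu=\frac{f(\zeta_1)}{Pf(\zeta)}\PP$ and $g=N$. At the point $\zeta$ we obtain
\[
\frac{v\cdot\nabla Pf}{Pf}\le\frac{P(f\ln f)-Pf\ln Pf}{Pf}+\frac{\kappa^2\beta^2|v|^2}{2}.
\]
The choice $v=\nabla Pf/(\kappa^2\beta^2Pf)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{contraction}]
Write $\mu=\mu_\beta$ and let $f\in\mathcal C$. Apply \eqref{LS} to $\sqrt{Pf}$ with $\alpha/2$ in place of $\alpha$. Then integrate Lemma~\ref{reverse} against $\mu$, using $\mu P=\mu$ and $\beta^2\le Ce^{\alpha\beta/2}$. This gives
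\[
\Ent_\mu(Pf)\le Ce^{(\hat E+\alpha)\beta}\big(\Ent_\mu(f)-\Ent_\mu(Pf)\big),
\]
and so
\begin{equation}\label{onestep}
\Ent_\mu(Pf)\le\big(1-ce^{-(\hat E+\alpha)\beta}\big)\Ent_\mu(f).
\end{equation}
Let now $f$ be any probability density with respect to $\mu$ with finite entropy. Truncating its values to $[1/j,j]$ and mollifying gives $f_j\in\mathcal C$ with $f_j\to f$ in $L^1(\mu)$ and $\Ent_\mu(f_j)\to\Ent_\mu(f)$. Then $Pf_j\to Pf$ in $L^1(\mu)$, and Fatou's lemma along a subsequence extends \eqref{onestep} to $f$. Finally, if $\KL(\nu|\mu)<\infty$, take $f=\frac{d\nu}{d\mu}\circ R$. Then $\Ent_\mu(f)=\KL(\nu|\mu)$, and $\Ent_\mu(Pf)=\KL(\nu P|\mu)$ by Lemma~\ref{balance}.
\end{proof}

\subsection{Proof of Dissipation}

\begin{proof}[Proof of Proposition~\ref{dissipation}]
Fix a large $t$. By Assumption~\ref{aT} and $\beta_s'=-T_s'\beta_s^2$,
\[
\sup_{s\in[t/2,t]}\beta_s\le\frac{\ln t}{E},\qquad
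\eta:=\sup_{s\in[t/2,t]}|\beta_s'|\le C\,\frac{(\ln t)^2}{t}.
\]
Let $K=\lfloor t/2\rfloor$ and $s_k=t-K+k$ for $0\le k\le K$, so that $s_0\ge t/2$ and $s_K=t$. Define the frozen schedule by $\bar\beta_s=\beta_s$ on $[0,s_0]$ and $\bar\beta_s=\beta_{s_k}$ on $(s_{k-1},s_k]$. Let $\nu_k$ be the law at time $s_k$ of the corresponding process started from $m_0$. Thus
\[
\nu_0=m_{s_0},\qquad \nu_k=\nu_{k-1}P_{\beta_{s_k}}.
\]
We take $\bar m_t=\nu_K$.

Relative entropy does not increase on passing to a marginal, and $|\beta_s-\bar\beta_s|\le\eta$. Hence \eqref{girsanov} and Lemma~\ref{crude} give the first claim:
\[
\KL(m_t|\bar m_t)\le\KL(\QQ^\beta|\QQ^{\bar\beta})
=\frac14\,\EE\int_0^t(\beta_s-\bar\beta_s)^2\,Z_s\cdot AZ_s\,ds\le C\eta^2t\le C\,\frac{(\ln t)^4}{t}.
\]

For the second claim, let $e_k=\KL(\nu_k|\mu_{\beta_{s_k}})$. Lemma~\ref{crude} gives $e_0\le Ct\ln t$. By Lemma~\ref{change} and Proposition~\ref{contraction}, the latter with $\alpha E/2$ in place of $\alpha$,
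\[
e_k\le(1-\gamma)\big(e_{k-1}+C\eta(1+e_{k-1})\big),\qquad \gamma=c\,t^{-\hat E/E-\alpha/2}.
\]
Since $\alpha<1-\hat E/E$, we have $C\eta\le\gamma/2$ for large $t$. Then $e_k\le(1-\gamma/2)e_{k-1}+C\eta$, and by iteration
\[
\KL(\bar m_t|\mu_{\beta_t})=e_K\le Ce^{-\gamma K/2}\,t\ln t+C\eta/\gamma.
\]
As $\gamma K$ grows like a positive power of $t$, the first term decays faster than any power of $t$. The second is at most $Ct^{-(1-\hat E/E-\alpha)}$.
\end{proof}

\subsection{Log-Sobolev Inequality}

In \cite{CKP}, inequality \eqref{LS} is obtained by perturbing a Gaussian measure or by quoting \cite[Corollary 2.17]{MS}. Only its exponential order is needed, and this has a short proof by classical arguments in the spirit of \cite{HKS,Miclo}. We include it to keep the paper self-contained. It uses three textbook facts.
\begin{enumerate}
\item[(i)] The Euclidean log-Sobolev inequality \cite[Section 6.2]{BGL}, in the weakened form $\int g^2\ln g^2\,d\zeta\le\int|\nabla g|^2d\zeta$ for $g\in W^{1,2}(\R^{2n+m})$ with $\int g^2d\zeta=1$.
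\item[(ii)] Rothaus' lemma \cite[Lemma 5.1.4]{BGL}: $\Ent_\mu(f^2)\le\Ent_\mu((f-a)^2)+2\mu((f-a)^2)$ for every probability measure $\mu$, bounded $f$ and $a\in\R$.
\item[(iii)] The Poincar\'e inequality on a bounded, connected, smooth open set $\Omega$: if $a$ is the Lebesgue average of $f$ over a fixed ball in $\Omega$, then $\int_\Omega(f-a)^2d\zeta\le C_\Omega\int_\Omega|\nabla f|^2d\zeta$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{logsob}]
We first reduce the problem to a ball. Write $\mu=\mu_\beta$ and $g=f\sqrt\mu$. Integration by parts gives
\[
\int|\nabla g|^2d\zeta+\beta^2\mu(Vf^2)=\mu(|\nabla f|^2),\qquad V=\frac{|\nabla H|^2}{4}-\frac{\Delta H}{2\beta}.
\]
By \eqref{quad} and the boundedness of $\Delta H$, there is a closed ball $B$ such that $V\ge c(1+H)-C\mathbf 1_B$ for all $\beta\ge b$. If $\mu(f^2)=1$, then by (i),
\[
\Ent_\mu(f^2)=\int g^2\ln g^2\,d\zeta+\beta\mu(Hf^2)+\psi(\beta)\le\int|\nabla g|^2d\zeta+\beta\mu(Hf^2)+\psi(b).
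\]
Combining these estimates and using homogeneity, we get for every $f\in C_b^1$
\[
\Ent_\mu(f^2)+2\mu(f^2)\le C\mu(|\nabla f|^2)+C\beta^2\mu(f^2\mathbf 1_B).
\]
Apply this to $f-a$, where $a\in\R$. By (ii),
\begin{equation}\label{ball}
\Ent_\mu(f^2)\le C\mu(|\nabla f|^2)+C\beta^2\mu\big((f-a)^2\mathbf 1_B\big).
\end{equation}

Let $B_*$ be a closed ball around $\zeta_*=(x_*,0,0)$ on which $H<\alpha$, and let $a$ be the Lebesgue average of $f$ over $B_*$. Any $\zeta\in B$ can be joined to $\zeta_*$ within the open set $\{H<H(\zeta)+E_*+\alpha\}$: first shrink $(y,z)$ to zero, then use the definition of $E_*$. This set therefore contains a bounded, connected, smooth open set $\Omega_\zeta\supset B_*\cup\{\zeta\}$. Choose an open ball $B_\zeta\subset\Omega_\zeta$ around $\zeta$ on which $H>H(\zeta)-\alpha$. By (iii),
\[
\mu\big((f-a)^2\mathbf 1_{B_\zeta}\big)
\le e^{-\beta(H(\zeta)-\alpha)-\psi(\beta)}\,C_{\Omega_\zeta}\int_{\Omega_\zeta}|\nabla f|^2
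\le C_{\Omega_\zeta}\,e^{(E_*+2\alpha)\beta}\mu(|\nabla f|^2).
\]
Finitely many of the balls $B_\zeta$ cover $B$, and none of these sets depends on $\beta$ or $f$. Summing over the cover and substituting in \eqref{ball} gives a log-Sobolev inequality with constant $C\beta^2e^{(E_*+2\alpha)\beta}$. Since $\alpha>0$ is arbitrary, \eqref{LS} follows.
\end{proof}

\section{Conclusions}\label{conclusion}

The convergence of annealing with \eqref{gl} follows from a log-Sobolev inequality for the Gibbs measure and the controllability of the linearised dynamics. The degeneracy of the noise enters only through the factor $\kappa^2\beta^2$ in Lemma~\ref{reverse}, which is negligible beside the exponential cost of crossing a barrier.

Freezing the temperature has two limitations. First, Proposition~\ref{dissipation} does not bound $\KL(m_t|\mu_{\beta_t})$ itself, which is an intermediate result in \cite{CKP}. With Pinsker's inequality it does give the same rate as \cite{CKP} for the total variation distance between $m_t$ and $\mu_{\beta_t}$. Second, the comparison \eqref{girsanov} needs the temperature to sit in the drift. When the noise amplitude is cooled instead, as in \cite{HTW,WZ}, that step would have to be replaced.

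\end{document}
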